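# A Short Proof of the Validity Classification for Differentially Private Ad Conversion Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Delaney et al. (PoPETs 2024) determined which common combinations of attribution rule, adjacency relation and enforcement point give an ad conversion measurement system bounded sensitivity. We give a short, self-contained proof of their whole classification. All post-attribution cases go through one elementary lemma about capping a sequence. One argument gives every rule-dependent validity result, and one family of datasets gives every rule-dependent invalidity result. We also correct one constant: for three adjacency relations, the optimal rule-independent pre-attribution constant is 2 rather than 1.

## 1 Introduction

Differential privacy (DP) [2] is usually achieved by adding noise in proportion to *sensitivity*, the largest change that one protected unit of data can cause. To keep the sensitivity finite, a system caps the contribution of each unit.

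In ad conversion measurement, a cap may not be enough. The credit for a *conversion*, such as a purchase, is shared among the ad *impressions* that preceded it. Deleting one unit therefore moves credit to other units, each of which has its own cap. Delaney et al. [1] formalized this problem and classified the standard designs by whether the total movement is bounded. The goal of this paper is a simpler proof of their classification.

## 2 Motivation, Setup & Contributions

### 2.1 Ad Conversion Measurement System

A dataset is a finite set of impressions and conversions. Each event has a user, an advertiser, a real timestamp and possibly metadata, and each impression also has a publisher. Ties in time, if any, are broken by a fixed order. The *path* of a conversion is the chronological list of earlier impressions with the same user and advertiser.

A *configuration* consists of three choices:

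- an *attribution rule*, which divides one unit of credit along a path;
- an *adjacency relation*, which specifies the protected units, called *scopes*;
- an *enforcement point*, before or after attribution, at which each scope is held to a contribution bound $r$.

Informally, a configuration is *valid* if deleting a scope changes the credits by $O(r)$ in total.

### 2.2 Our Contributions

**Classification.** We prove every entry of Table 1, which is the main result of [1] (Table 5 there).

| Enforcement | Adjacency relation | FTA | LTA | UNI, EXP, U-S | POS, IPA |
|---|---|:-:|:-:|:-:|:-:|
| None | Conversion | + | + | + | + |
| Pre | Each of the other five | + | + | + | + |
| Post | User; user × advertiser | + | + | + | + |
| Post | User × publisher | − | − | − | − |
| Post | Impression | + | + | − | ± |
| Post | User × publisher × advertiser | + | − | − | ± |

*Table 1. Valid (+) and invalid (−) configurations. A class marked ± contains rules of both kinds. The first four rows hold for arbitrary rules.*

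**What is simpler.** The proof in [1] is elementary, but it is spread over eleven theorems and two corollaries, with four counterexample constructions. We simplify it in three ways.

1. Post-attribution capping is analyzed once, in Lemma 1. No later argument follows a remaining budget.
2. The three validity proofs for first- and last-touch attribution, which have eight cases in total, become one observation: at most two scopes change, and each changes only by losing or gaining a final segment of its credits.
3. The seven rule-dependent invalid configurations are all refuted on the same datasets, six of them by the same estimate. The device is to place an extra impression directly after each impression whose credit we measure.

The proof also shows that each invalid configuration has unbounded sensitivity for every fixed $r$, and it applies unchanged to other capping procedures (Section 7).

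**A correction.** We obtain all the constants of [1] except one, which is false as stated. Appendix A.2 of [1] claims the constant 1 for all pre-attribution configurations. For three relations the right constant is 2 (Remark 1). This does not affect Table 1.

### 2.3 Additional Related Work

The framework and the classification are due to [1], as are several ideas that we keep. These are counting the affected conversions under pre-attribution enforcement, rerouting single-touch credit to one impression, and using growing blocks of conversions to produce a harmonic sum. Our datasets combine those blocks with the alternating publishers of their last-touch example. Our user × publisher argument is their averaging argument, stated through Lemma 1. No result of [1] is assumed.

Tholoniat et al. [4] analyze on-device budgeting. In bounding the sensitivity of a single report, they note the shift of credit that we use in Remark 1. Ghazi et al. [3] prove DP guarantees for interactive use of the Privacy Sandbox, and Xiao et al. [5] study user-level DP for streaming measurement. We know of no earlier proof of the classification other than that of [1].

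**Organization of the paper.** Sections 3–5 give the definitions and the capping lemma. Section 6 states and proves the classification, and Section 7 discusses an extension.

## 3 Preliminaries

**Notation.** A *stream* is a finite sequence of nonnegative reals. For a prefix $J$ of its index set, possibly empty, $x(J)$ denotes the sum of $x$ over $J$. A stream $y$ is a *truncation* of $x$ if it equals $x$ on some prefix and is zero afterwards.

**Attribution rules.** A rule maps a conversion and a nonempty chronological list of impressions to a probability vector on that list. It may depend on every attribute of these events. An empty list yields no credit. The named rules are as follows.

- **FTA** and **LTA** give all the credit to the first and to the last impression, respectively.
- **EXP**, with half-life $h>0$, gives an impression at time $\tau$ credit proportional to $2^{\tau/h}$.
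- **UNI** divides the credit equally. We regard it as EXP with $h=\infty$.
- **U-S** gives $0.4$ to each end of a list of length $n\ge3$, and $1/(5(n-2))$ to each interior impression. Shorter lists share the credit equally.

The class **POS** consists of the rules whose output depends only on the length of the list. The class **IPA** consists of those whose output depends only on the list. Both classes contain FTA and UNI.

## 4 Differentially Private Conversion Measurement Systems

### 4.1 Adjacency Relations and Contribution Bounding Scopes

| Relation | One scope consists of |
|---|---|
| Conversion | one conversion |
| Impression | one impression |
| User × publisher | all impressions with a given user and publisher |
| User × publisher × advertiser | all impressions with a given user, publisher and advertiser |
| User × advertiser | all events with a given user and advertiser |
| User | all events with a given user |

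Two datasets are *adjacent* if one is obtained from the other by deleting a scope. We call the last two relations *closed*: under them, a conversion and its whole path lie in the same scope.

### 4.2 Attribution Systems

The system outputs an *attributed dataset*, which is a matrix $W$ whose entry $W(i,c)$ is the credit that impression $i$ retains from conversion $c$. Throughout, $\mathcal D'$ is $\mathcal D$ with a scope $s$ deleted, and $W,W'$ are the outputs on $\mathcal D,\mathcal D'$. Both matrices are indexed by the events of $\mathcal D$, with absent credits set to zero. We write
$$\|W-W'\|_1=\sum_{i,c}|W(i,c)-W'(i,c)|.$$

**Definition 1 (Valid configurations [1]).** A configuration is *$C_0$-valid* if $\|W-W'\|_1\le C_0r$ for all adjacent datasets and all integer bounds $r\ge1$. It is *valid* if this holds for some constant $C_0$, and *invalid* otherwise.

Validity is the sensitivity bound needed to calibrate the Laplace mechanism [2] for queries on $W$.

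## 5 Contribution Bound Enforcement

No bound is enforced for the conversion relation. For the other five relations, the following procedures are Algorithms 1 and 2 of [1].

### 5.1 Post-Attribution Enforcement

First apply the rule to every conversion and its full path. The stream $x_t$ of a scope $t$ lists the resulting credits of all pairs $(i,c)$ with $i\in t$, zeros included, ordered by the time of $c$ and then by the time of $i$. Let $x'_t$ be the corresponding stream for $\mathcal D'$, on the same index set.

The system outputs $\operatorname{cap}(x_t)$ for each $t$. The map $\operatorname{cap}$ scans a stream and keeps an entry if the total kept would remain at most $r$. Otherwise it replaces the entry by zero. Thus
$$\|W-W'\|_1=\sum_t\|\operatorname{cap}(x_t)-\operatorname{cap}(x'_t)\|_1. \tag{1}$$

We use only three immediate properties of this map.

- **(C1)** $0\le\operatorname{cap}(x)\le x$ entrywise, and $\operatorname{cap}(x)$ has sum at most $r$.
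- **(C2)** On any prefix, $\operatorname{cap}(x)$ is determined by the entries of $x$ in that prefix.
- **(C3)** On any prefix $J$ with $x(J)\le r$, we have $\operatorname{cap}(x)=x$.

**Lemma 1.** *Let $x,y$ be streams on the same index set, and let $d=\|\operatorname{cap}(x)-\operatorname{cap}(y)\|_1$.*

*(a) If $y$ is a truncation of $x$, then $d\le r$.*

*(b) If $J$ is a prefix with $x(J)\le r$, then $d\ge x(J)-y(J)$.*

*Proof.* (a) By (C2), the outputs agree up to the point of truncation. By (C1), after that point one output is zero and the other has sum at most $r$.

(b) On $J$, the first output has sum $x(J)$ by (C3), and the second has sum at most $y(J)$ by (C1). ∎

### 5.2 Pre-Attribution Enforcement

Each scope is *admitted* at the first $r$ conversions whose paths meet it. At each conversion, the rule is applied to those impressions on the path whose scopes are admitted there. All the resulting credits are output.

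## 6 Classification Results

### 6.1 Statement

**Theorem 1** (Delaney et al. [1], with the constant in (ii) corrected). *For every attribution rule:*

- *(i) The conversion relation satisfies $\|W-W'\|_1\le1$.*
- *(ii) With pre-attribution enforcement, the user and user × advertiser relations are 1-valid. The impression, user × publisher and user × publisher × advertiser relations are 2-valid.*
- *(iii) With post-attribution enforcement, the user and user × advertiser relations are 1-valid.*
- *(iv) With post-attribution enforcement, the user × publisher relation is invalid.*

*For the two remaining relations, with post-attribution enforcement:*

- *(v) The impression relation is 2-valid for FTA and LTA, and invalid for UNI, EXP and U-S.*
- *(vi) The user × publisher × advertiser relation is 2-valid for FTA, and invalid for LTA, UNI, EXP and U-S.*

*In each invalid case and for each fixed $r\ge1$, the distance $\|W-W'\|_1$ is unbounded as the number of publishers grows.*

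The ± entries of Table 1 follow because POS and IPA each contain FTA and UNI.

### 6.2 Intuition and Proof Overview

Under pre-attribution enforcement, a deletion changes at most $r$ columns of $W$. In the valid post-attribution cases, it changes at most two streams, and Lemma 1(a) applies to each.

For invalidity, we make many scopes gain credit before their caps can act. Say that a scope $t$ has an *early gain* of $g$ if some prefix $J$ satisfies $x'_t(J)\le1$ and $x'_t(J)-x_t(J)\ge g$. If distinct scopes have early gains $g_1,g_2,\dots$, then (1) and Lemma 1(b) give
$$\|W-W'\|_1\ge g_1+g_2+\cdots\qquad\text{for every } r\ge1. \tag{2}$$
Early gains involve only uncapped credits, so the counterexamples never need to run the capping procedure.

### 6.3 Proofs of Validity

**Conversion adjacency: (i).** Deleting a conversion erases its column, which has sum at most 1, and changes nothing else. ∎

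**Pre-attribution enforcement: (ii).** For a scope $t\ne s$, the conversions whose paths meet $t$ are the same in $\mathcal D$ and $\mathcal D'$. Indeed, no impression of $t$ is deleted, and any deleted conversion has its whole path in $s$. So $t$ is admitted at the same conversions in both datasets.

Hence the only columns that can change are the at most $r$ columns at which $s$ was admitted. Columns are nonnegative with sum at most 1, so each changes by at most 2. For a closed relation these columns become zero, so each changes by at most 1. ∎

**Closed relations: (iii).** Only the stream of $s$ changes, and it becomes zero. Apply (1) and Lemma 1(a). ∎

**FTA and LTA: the valid cases of (v) and (vi).** The impressions of $s$ share a user and an advertiser. List all impressions of $\mathcal D$ with this user and advertiser chronologically. Every path that meets $s$ is a prefix of this list. For FTA, define the *heir* to be the first impression of the list outside $s$. For LTA, where $s$ is a single impression, define it to be the predecessor of that impression.

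A credit held outside $s$ stays where it is, because the first or last element of a path remains so when other elements are deleted. A credit held in $s$ passes to the heir, or vanishes if its path becomes empty (as it must when there is no heir). So apart from $x_s$, only the stream of the heir's scope $t$ can change.

If $t$ gains credits, they come later than all the credits it had. Under FTA, a gain means that $s$ contained the first impression of the list, so $t$ had no credit at all. Under LTA, the heir's old credits come from conversions before the deleted impression, and its gains come from conversions after it.

Thus $x_t$ is a truncation of $x'_t$, while $x'_s=0$ is a truncation of $x_s$. By (1) and Lemma 1(a), $\|W-W'\|_1\le2r$. ∎

**Remark 1 (The constant 2 is optimal).** Take $r=1$ and one conversion whose path consists of two impressions on different publishers. Under FTA or LTA, deleting the credited impression moves one unit of credit to the other impression, so $\|W-W'\|_1=2$. This holds at either enforcement point, for each of the impression, user × publisher and user × publisher × advertiser relations. Hence the constant 2 cannot be lowered in (ii), (v) or (vi).

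### 6.4 Proofs of Invalidity

**The invalid cases of (v) and (vi).** Fix $p\ge2$, one user and one advertiser. Let $\mathcal D$ be the chronological sequence
$$a_1,\ b_1,\ C_1,\quad a_2,\ b_2,\ C_2,\quad\dots,\quad a_p,\ b_p,\ C_p .$$
Here $a_m$ is an impression on publisher $P_m$, every $b_m$ is an impression on one further publisher $P_0$, and $C_m$ is a block of $m$ conversions. For EXP, choose all timestamps within one half-life. Each $\{a_m\}$ is a scope under both relations, and its stream is zero before $C_m$.

*For LTA, delete $\{b_1,\dots,b_p\}$,* which is one user × publisher × advertiser scope. Each $a_m$ had no credit, and it now receives 1 from the first conversion of $C_m$. This is an early gain of 1, so (2) gives $\|W-W'\|_1\ge p$.

*For UNI, EXP and U-S, delete $a_1$.* Fix $2\le m\le p$. The conversions of $C_m$ share one path, whose length drops from $2m$ to $2m-1$. Write the credit that each of them gives to $a_m$ as $1/L$ before the deletion and $1/L'$ after it. We claim that
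$$L'\ge m,\qquad L-L'\ge\tfrac12,\qquad L\le10m. \tag{3}$$

- For U-S, the impression $a_m$ lies between $b_1$ and $b_m$, so it is interior on both paths. Hence $L=5(2m-2)$ and $L'=5(2m-3)$, which satisfy (3).
- For EXP and UNI, $L$ is the sum of $2^{(\tau(i)-\tau(a_m))/h}$ over the $2m$ impressions $i$ on the path, where $\tau$ denotes the timestamp. Every term lies in $[\frac12,2]$, the term of $a_m$ is 1, and $L'$ omits only the term of $a_1$. This again gives (3).

On the prefix ending with $C_m$, the new stream of $a_m$ has sum $m/L'\le1$. So $a_m$ has an early gain of
$$\frac m{L'}-\frac mL=\frac{m(L-L')}{LL'}\ge\frac1{200m}.$$
By (2), $\|W-W'\|_1\ge\frac1{200}\sum_{m=2}^p\frac1m$, which tends to infinity with $p$. ∎

**Any rule, user × publisher adjacency: (iv).** Fix one user and publishers $P_1,\dots,P_p$. For each unordered pair $\{j,k\}$, fix a dataset $T_{\{j,k\}}$ with its own advertiser, consisting of an impression on $P_j$, an impression on $P_k$ and a later conversion. Let $\alpha_{jk}$ be the credit that the rule gives there to the impression on $P_j$. Since $\alpha_{jk}+\alpha_{kj}=1$, averaging over $j$ yields an index $j$ with
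$$\sum_{k\ne j}\alpha_{jk}\ge\frac{p-1}2 .$$

Let $\mathcal D=\bigcup_{k\ne j}T_{\{j,k\}}$, and delete the impressions on $P_j$. For each $k\ne j$, one entry in the stream of $P_k$ rises from $1-\alpha_{jk}$ to 1, and all other entries stay zero. This is an early gain of $\alpha_{jk}$, so (2) gives $\|W-W'\|_1\ge(p-1)/2$. ∎

This completes the proof of Theorem 1.

## 7 Discussion and Future Directions

**Other capping procedures.** The proof uses post-attribution capping only through (C1)–(C3). Theorem 1 therefore holds for every deterministic per-scope procedure with these properties. Two examples are clipping an overflowing credit to the remaining budget, and closing a scope at its first overflow. The U-S calculation in [1] is specific to their procedure: it needs an impression to keep two credits of $0.4$, skip further credits of that size, and then accept smaller ones. In our datasets, $b_m$ takes the last-touch credit, so this issue does not arise.

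**The mixed classes.** Like [1], we show only that POS and IPA contain both valid and invalid rules in the last two rows of Table 1. It would be interesting to describe their valid members exactly.

## References

[1] J. Delaney, B. Ghazi, C. Harrison, C. Ilvento, R. Kumar, P. Manurangsi, M. Pál, K. Prabhakar and M. Raykova. Differentially Private Ad Conversion Measurement. *Proceedings on Privacy Enhancing Technologies* 2024(2), 124–140. arXiv:2403.15224.

[2] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating Noise to Sensitivity in Private Data Analysis. *TCC*, 2006, 265–284.

[3] B. Ghazi, C. Harrison, A. Hosabettu, P. Kamath, A. Knop, R. Kumar, E. Leeman, P. Manurangsi, M. Raykova, V. Sahu and P. Schoppmann. On the Differential Privacy and Interactivity of Privacy Sandbox Reports. *Proceedings on Privacy Enhancing Technologies*, 2025. arXiv:2412.16916.

[4] P. Tholoniat, K. Kostopoulou, P. McNeely, P. S. Sodhi, A. Varanasi, B. Case, A. Cidon, R. Geambasu and M. Lécuyer. Cookie Monster: Efficient On-device Budgeting for Differentially-Private Ad-Measurement Systems. *SOSP*, 2024. arXiv:2405.16719.

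[5] Y. Xiao, J. Du, S. Zhang, W. Zhang, Q. Yang, D. Zhang and D. Kifer. Click Without Compromise: Online Advertising Measurement via Per User Differential Privacy. arXiv:2406.02463, 2024.
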